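# Learning Bipartite Graph Representations with an Unknown Decoder in Time Polynomial in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-tower model of a bipartite graph, two one-layer networks embed the vertices in $\mathbb R^r$. Each edge attribute follows an exponential family with unknown base measure, whose natural parameter is the inner product of the embeddings. Na et al. (2020) analyzed this model near the truth, with constants that can be exponential in $r$. We solve the global problem for ReLU encoders with Gaussian features. At any fixed condition number, and for every base measure, a spectral algorithm recovers the encoders in time polynomial in the dimension, the rank, the inverse signal strength and the inverse accuracy. For wide encoders in high dimension it attains the minimax rate, including the dependence on $r$. It remains polynomial when the decoder is an unknown function of all $r$ coordinatewise products of the embeddings, provided a constant share of each neuron's influence is visible at constant degree. The method estimates the linear symmetries of the edge distribution, whose eigenvectors are the neurons.

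## 1 Introduction

Recommendation and link prediction systems often embed the two sides of a bipartite graph with two neural networks. A decoder then turns a pair of embeddings into the law of an edge attribute. The embeddings are the object of interest, and the decoder is seldom known. This raises a basic question: can the encoders be learned efficiently without knowing the decoder?

Na, Luo, Yang, Wang and Kolar (2020) made the question precise by taking the decoder to be an exponential family with unknown base measure. They studied a pairwise pseudo-likelihood in a neighborhood of the true weights. Two obstacles separate that analysis from a learning algorithm. First, the tensor initialization they refer to needs the mean response to be affine in the inner product, which singles out the Gaussian family. Second, their radius involves a product of $r$ singular value ratios, so it can be exponentially small even for well-conditioned weights. Exhaustive search over the relevant subspace is also exponential in $r$.

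We remove both obstacles for ReLU encoders. Let $d$ be the feature dimension, $\kappa$ the condition number, $\lambda$ the signal strength and $N$ the number of disjoint observed edges.

- For every rank and every base measure, $(2r\kappa/\lambda)^{O(\kappa^5)}d^3/\epsilon^2$ edges suffice for accuracy $\epsilon$, in time polynomial in that number. This holds for every monotone link, including discontinuous ones (Theorem 10).
- When $r$ exceeds a constant depending on $\kappa$ and $\lambda$, the error is of order $\sqrt{(rd+r^{20})/N}$ (Theorem 11).
- The inner product and the link can be replaced by a nonparametric, nonmonotone decoder with $r$ inputs (Theorem 12).
- The rate $\sqrt{rd/N}$ is optimal, and no guarantee for all ranks can be polynomial in $\kappa$ (Proposition 13).

The starting point is the rescaling $(u_i,v_i)\mapsto(cu_i,v_i/c)$ of a pair of ReLU neurons, which earlier work eliminates as a redundancy. This rescaling is induced by a linear map of the *features*, and that map preserves the conditional law of an edge for each of our decoders. We find these maps from linear moment equations. The difficulty is that finitely many moments could admit spurious symmetries. A commutator identity splits this question in $2r^2$ unknowns into separate questions in two unknowns. We settle those by using the fact that a ReLU switches off on a half-space.

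**Notations.** We write $a^\pm=\max(\pm a,0)$ and $\bar u=u/|u|$. For functions, $\|\cdot\|_p$ is the Gaussian $L^p$ norm. For linear maps, $\|\cdot\|$ is the operator norm and $\sigma_r$ is the $r$-th singular value. The letters $c,C$ denote absolute constants that may change between occurrences. Running time counts real arithmetic operations and eigendecompositions.

**Structure of the paper.** Section 2 gives the model and earlier work, Section 3 the estimator, and Section 4 the guarantees. Section 5 concludes, and Section 6 contains the longer proofs.

## 2 Preliminaries and related work

### 2.1 Problem formulation

Vertices on the two sides carry independent features $x\sim\mathcal N(0,I_{d_1})$ and $z\sim\mathcal N(0,I_{d_2})$. Let $d=d_1+d_2$. The weights are $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$, with $r\ge2$. Put
$$s_i=u_i^Tx,\qquad t_i=v_i^Tz,\qquad F_i=s_i^+t_i^+,\qquad \Theta=\sum_{i=1}^rF_i .$$
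Given the features, edge attributes are independent, with law
$$P(dy\mid x,z)\propto e^{y\Theta}f(dy) \tag{1}$$
for an unknown base measure $f$.

The observed graph has $m$ edges, is independent of the features, and contains $N$ vertex-disjoint edges. Na et al. draw the edges uniformly between $n_1$ and $n_2$ vertices. In that design each of the first $(m\wedge n_1\wedge n_2)/4$ draws avoids all earlier endpoints with probability at least $1/2$. Hence $N\ge c(m\wedge n_1\wedge n_2)$ with high probability.

We group the disjoint edges in pairs $(x,z,y)$, $(x',z',y')$ and retain only
$$(x,z,\omega),\qquad \omega=\operatorname{sign}(y-y').$$
These triples are i.i.d. Let $G(x,z)=\mathbb E[\omega\mid x,z]$. Exponential families are stochastically increasing in the natural parameter, so under (1) we have $G=g(\Theta)$ with $g$ nondecreasing. Our upper bounds use the data only through such triples, and $\omega$ may be any statistic with $|\omega|\le1$.

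### 2.2 Related work

Zhong et al. (2018) introduced the two-tower model with the identity link and constant rank. They gave a local analysis and a tensor initialization. Na et al. (2020) extended the local analysis to (1). Removing an unknown monotone link by comparing responses goes back at least to Han (1987).

For networks with a *linear* output and Gaussian inputs, polynomial dependence on the width is known. Tensor methods handle nondegenerate weights (Janzamin et al., 2015; Awasthi et al., 2021), and positive combinations of ReLUs can be learned with no conditioning assumption (Diakonikolas et al., 2026; Zheng, 2026). In these problems the regression function is a sum over neurons. A nonlinear link destroys that structure.

With nonlinear upper layers, Chen et al. (2020) need time exponential in the network size. Goel and Panigrahy (2019) recover a first layer in polynomial time, assuming activation thresholds of order $\sqrt{\log d}$ and a polynomial upper network. Wang et al. (2023) treat a polynomial link of a polynomial feature through an approximate Stein identity. We know of no earlier algorithm for (1) that is polynomial in $r$.

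Finding hidden coordinates by diagonalizing a random element of a symmetry Lie algebra is an idea of Kayal (2012), who used it for equivalence testing of polynomials. Moskalev et al. (2022) extract symmetry generators from the gradients of a trained network. We have neither function queries nor gradients, and our main task is to prove that a few noisy moments determine the symmetries stably. As in Janzamin et al. (2015), we obtain derivatives from Stein's identity. Assumption 3 adapts the low-degree influences of Mossel et al. (2010).

## 3 Methodology

### 3.1 Identifiability and Symmetry

The function $\Theta$ is unchanged by permuting the pairs $(u_i,v_i)$ and by the rescalings $(u_i,v_i)\mapsto(cu_i,v_i/c)$. An unknown link also absorbs a global factor. What remains are the paired directions $(\bar u_i,\bar v_i)$ and the ratios of $\alpha_i=|u_i||v_i|$. The directions determine each embedding up to the scale of its coordinates. We use the loss
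$$\operatorname{err}=\min_{\pi}\max_i\ |\hat u_{\pi(i)}-\bar u_i|\vee|\hat v_{\pi(i)}-\bar v_i| ,$$
where $\pi$ ranges over permutations.

Let $w_i$ and $\tilde w_i$ be the columns of $U(U^TU)^{-1}$ and $V(V^TV)^{-1}$. The derivatives in these directions are $\partial_{s_i}$ and $\partial_{t_i}$. Put $\xi_i=w_i^Tx$ and $\tilde\xi_i=\tilde w_i^Tz$. The function $G$ depends only on the standard Gaussian vector $\zeta\in\mathbb R^{2r}$ of coordinates in $\operatorname{span}U\oplus\operatorname{span}V$.

Derivatives are understood weakly. For a differential operator $\mathcal D$ with polynomial coefficients and a polynomial $p$, set $\langle\mathcal DG,p\rangle=\mathbb E[G\,\mathcal D^*p]$, where $\partial_w^*=w^T\zeta-\partial_w$. This quantity is the mean of the observable $\omega\,\mathcal D^*p$. Define
$$\|h\|_{(\ell)}=\sup\{\langle h,p\rangle:\deg p\le\ell,\ \|p\|_2\le1\}.$$
This is the Euclidean norm of the coefficients of $h$ on the orthonormal Hermite polynomials $h_\nu$ with $|\nu|\le\ell$. For $\deg p\le\ell$, the Hermite recursions give
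$$\|\partial_w^*p\|_2\le\sqrt{\ell+1}\,|w|\,\|p\|_2,\qquad \|(u^T\zeta)p\|_2\le2\sqrt{\ell+1}\,|u|\,\|p\|_2 . \tag{2}$$

Every function of $(F_1,\dots,F_r)$ is invariant under the flow $(s_i,t_i)\mapsto(e^\tau s_i,e^{-\tau}t_i)$. Therefore
$$D_iG=0,\qquad D_i=s_i\partial_{s_i}-t_i\partial_{t_i}. \tag{3}$$

### 3.2 Spectral Algorithm

The algorithm has two degrees $k_0,q$ and a tolerance $\eta$. These are set in Section 4 from $d,r,N$ and the constants in the assumptions. Each step uses its own third of the sample.

**Step 1 (subspaces).** Estimate by sample means the linear map
$$\mathsf T:\ w\in\mathbb R^{d_1}\longmapsto\big(\langle\partial_wG,h_\nu\rangle\big)_{|\nu|\le k_0},$$
where the $h_\nu$ are polynomials in all $d$ features. Project $x$ onto the top $r$ right singular vectors. Do the same for $z$.

**Step 2 (symmetries).** In the projected coordinates, let $X_{A,B}=(Ax)^T\nabla_x+(Bz)^T\nabla_z$ for $A,B\in\mathbb R^{r\times r}$. Estimate by sample means the linear map
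$$\mathsf M:\ (A,B)\longmapsto\big(\langle X_{A,B}G,h_\nu\rangle\big)_{|\nu|\le q+6}.$$
Project a standard Gaussian pair of matrices onto the span of the right singular vectors with singular value at most $10\kappa^2\eta$. Call the result $(A,B)$. Return the unit eigenvectors of $A^T$ and $B^T$, or arbitrary unit vectors if the spectra are not real and simple.

**Step 3 (signs, pairing and scales).** Use the estimated directions and their dual bases to estimate
$$I_i=\mathbb E[\omega\xi_i],\qquad P_{ij}=\mathbb E[\omega\xi_it_j^-],\qquad J_{ij}=\mathbb E[\omega(s_i\xi_i-1)F_j/\alpha_j]\quad(i\ne j\text{ in }J_{ij}).$$
Normalizing the weights changes $I_i$ and $P_{ij}$ by factors in $[1/\kappa,\kappa]$ and leaves $J_{ij}$ unchanged. Orient $\hat u_i$ so that $\hat I_i>0$, and treat the $\hat v_j$ in the same way. Pair $\hat u_i$ with the $\hat v_j$ that minimizes $\hat P_{ij}$. Estimate $\alpha_i/\alpha_j$ by $\hat J_{ij}/\hat J_{ji}$.

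For a general decoder, Step 3 only chooses signs. It orients $\hat u_i$ to maximize the estimate of $\min_j\|s_i^+\partial_{t_j}G\|_{(q)}$, and symmetrically for the other tower.

## 4 Theoretical analysis

### 4.1 Assumptions

**Assumption 1.** The singular values of $U$ and $V$ lie in $[1,\kappa]$.

This assumption is in force throughout. We combine it with one of the next two.

**Assumption 2 (unknown monotone link).** $G=g(\Theta)$ for a nondecreasing $g:[0,\infty)\to[-1,1]$, and $\mathbb E|G-\mathbb EG|\ge\lambda>0$.

Under (1), one may take $\lambda$ to be one third of the Spearman correlation between $y$ and $\Theta$. No bound on $y$ or $\Theta$ is needed. If $\operatorname{Var}(y\mid\Theta)\le\beta^2$, then $g$ is $\beta$-Lipschitz, because $g'$ is the covariance of $y$ with a function bounded by one. This includes the case $|y|\le\beta$ of Na et al.

**Assumption 3 (general decoder).** $G=\Phi(F_1,\dots,F_r)$ for a measurable $\Phi$. There are an integer $k\ge0$, $M\ge1$ and $\lambda\in(0,1]$ such that every $w\in\{w_i,\tilde w_i\}_{i\le r}$ satisfies
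$$\|\partial_wG\|_{(k)}\ \ge\ \lambda\vee\frac{\|G-\mathbb E_wG\|_2}{M}.$$
Here $\mathbb E_w$ averages over the Gaussian coordinate along $w$.

For example, let $G=\tanh(\Psi-\mathbb E\Psi)$, where $\Psi$ is any $C^1$ function of $(F_1,\dots,F_r)$ with $\sqrt r\,|\partial_i\Psi|\in[c,C]$. The Gaussian Poincaré inequality shows that Assumption 3 holds with $k=0$, $M=O_\kappa(1)$ and $\lambda$ of order $r^{-1/2}$.

### 4.2 Properties of the Population Moments

Results stated for one tower also hold for the other.

**Definition 4.** $G$ is *$(q,\rho)$-rigid* if, for all $i\ne j$ and all real $a,b$,
$$\big\|(a\,s_j\partial_{s_i}+b\,t_i\partial_{t_j})G\big\|_{(q)}\ge\rho\,(|a|\vee|b|).$$

Rigidity concerns two neurons at a time. The next lemma shows that it controls all approximate symmetries.

**Lemma 5.** Suppose (3) holds.

(a) Write $X_{A,B}=\sum_{i,j}(a_{ij}s_j\partial_{s_i}+b_{ij}t_j\partial_{t_i})$ and let $\ell=q+6$. If $G$ is $(q,\rho)$-rigid, then
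$$\max_{i\ne j}|a_{ij}|\vee|b_{ij}|\le(4\ell\kappa)^3\rho^{-1}\|X_{A,B}G\|_{(\ell)} .$$

(b) If $k_0=k+2$, then $\sigma_r(\mathsf T)\ge\min_i\|\partial_{s_i}G\|_{(k)}\big/(4k_0\kappa\sqrt r)$.

*Proof.* By (2), $\|D_lh\|_{(n)}\le4(n+2)\kappa\|h\|_{(n+2)}$.

(a) Let $X_{ij}=a_{ij}s_j\partial_{s_i}+b_{ji}t_i\partial_{t_j}$, so that $X_{A,B}=\sum_{i,j}X_{ij}$. A direct computation gives $[D_l,X_{ij}]=(\mathbf 1_{l=j}-\mathbf 1_{l=i})X_{ij}$. By (3), $X_{ij}G$ is an eigenvector of $D_l$ with eigenvalue $\mathbf 1_{l=j}-\mathbf 1_{l=i}$. For $i\ne j$ it follows that
$$X_{ij}G=-\tfrac12D_iD_j(D_j+1)\,X_{A,B}G .$$
Apply the norm bound three times, and then rigidity.

(b) By (3), $D_i\partial_wG=-(u_i^Tw)\,\partial_{s_i}G$. For $w\in\operatorname{span}U$, some $i$ has $|u_i^Tw|\ge|w|/\sqrt r$. ∎

The next three lemmas establish rigidity. Let $n_q=\binom{2r+q+8}{q+8}$ be the number of moments used in Step 2.

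**Lemma 6 (all ranks).** Suppose Assumption 2 holds, and let $\Lambda=(2r\kappa/\lambda)^{C\kappa^5}$. There is $q=q(r,\kappa,\lambda)$ with $n_q\le\Lambda$ such that $G$ is $(q,1/\Lambda)$-rigid. For $i\ne j$,
$$I_i\wedge P_{ij}\ge1/\Lambda,\qquad P_{ii}=0,\qquad \alpha_jJ_{ij}=\alpha_iJ_{ji}.$$
If $g$ is $\beta$-Lipschitz, then also $J_{ij}\ge(1+\beta)^{-3}/\Lambda$.

**Lemma 7 (wide encoders).** Suppose Assumption 2 holds and $r\ge K=(2\kappa/\lambda)^{C\kappa^2}$. Let $\rho=1/(K\sqrt r)$. Then $G$ is $(2,\rho)$-rigid, and $I_i\wedge P_{ij}\ge\rho$ for $i\ne j$. Moreover $\sigma_r(\mathsf T)\ge\rho$ already for $k_0=1$.

**Lemma 8 (general decoders).** Under Assumption 3 there is $q=q(\kappa,k,M)$ such that $G$ is $(q,\lambda/q)$-rigid. Moreover $\|s_i^+\partial_{t_j}G\|_{(q)}\ge\lambda/q$ for all $i,j$, while $s_i^-\partial_{t_i}G=0$.

### 4.3 Concentration of the Estimator

**Proposition 9.** Suppose $G$ is a $(q,\rho)$-rigid function of $(F_1,\dots,F_r)$, and $\sigma_r(\mathsf T)\ge\sigma$ for both towers. Let $\ell=q+6$ and
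$$\delta=C_{k_0}\sigma^{-1}\sqrt{d^{k_0+1}/N},\qquad \eta=C\ell\sqrt r\,\big(\sqrt{n_q/N}+\ell\delta^2\big).$$
If $k_0=1$ and $N\ge d$, take $\delta=C\sigma^{-1}\sqrt{d/N}$ instead. With probability at least $0.9$:

(a) Step 2 returns the directions of each tower, up to order and signs, within
$$\epsilon'=2\delta+C\ell^3\kappa^7r^4\eta/\rho .$$

(b) If $\epsilon'\le c/(\kappa\sqrt r)$, the estimates of $I_i,P_{ij},J_{ij}$ have error at most $C\kappa^2r(\epsilon'+N^{-1/2})$. The estimates of $\|s_i^\pm\partial_{t_j}G\|_{(q)}$ have error at most $C_q\kappa^2r^{q+1}(\epsilon'+N^{-1/2})$.

The subspace error enters $\eta$ only through its square. This is what makes the sharp rate possible.

### 4.4 Global Recovery

In each of the three theorems, the algorithm runs in time polynomial in $N$ and succeeds with probability at least $0.9$. Let $\epsilon\in(0,1)$.

**Theorem 10 (every rank and every base measure).** Under Assumptions 1 and 2, if
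$$N\ge(2r\kappa/\lambda)^{C\kappa^5}\,d^3/\epsilon^2,$$
then $\operatorname{err}\le\epsilon$. If $g$ is $\beta$-Lipschitz and $N$ is larger by a factor $(1+\beta)^6$, all ratios $\alpha_i/\alpha_j$ are also recovered within $\epsilon$.

*Proof.* Take $k_0=2$ and $q$ from Lemma 6. By Lemmas 5(b) and 6, each of $\sigma^{-1},\rho^{-1},n_q,\ell$ is at most $\Lambda^C$. Proposition 9 gives $\epsilon'\le\Lambda^C\sqrt{d^3/N}$. The errors in Step 3 are then small compared with the lower bounds in Lemma 6. ∎

**Theorem 11 (sharp rate).** Suppose Assumptions 1 and 2 hold, and let $K=(2\kappa/\lambda)^{C\kappa^2}$. If $r\ge K$ and $N\ge Kr^{11}(d+r^{11})$, then
$$\operatorname{err}\le K\sqrt{\frac{rd+r^{20}}{N}} .$$

*Proof.* Take $k_0=1$ and $q=2$, so that $n_q\le Cr^{10}$. Lemma 7 and Proposition 9 give $\delta\le K\sqrt{rd/N}$ and $\epsilon'\le2\delta+Kr^5(r^5N^{-1/2}+\delta^2)$. After enlarging the constant in the hypothesis on $N$, we have $Kr^5\delta\le1$. The errors in $\hat I_i$ and $\hat P_{ij}$ are at most $C\kappa^2(\sqrt r\,\epsilon'+rN^{-1/2})$ by (11) below, and this is less than $\rho/(3\kappa)$. So the signs and the pairing are correct. ∎

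**Theorem 12 (general decoders).** Under Assumptions 1 and 3 there is $K=K(\kappa,k,M)$ such that, if
$$N\ge Kr^Kd^{k+3}/(\lambda^6\epsilon^2),$$
then all $\bar u_i$ and $\bar v_i$ are recovered within $\epsilon$, up to a permutation in each tower.

*Proof.* Take $k_0=k+2$ and $q$ from Lemma 8. Lemma 5(b) and Proposition 9 give $\epsilon'\le K'r^{K'}\lambda^{-2}\sqrt{d^{k+3}/N}$ for some $K'=K'(\kappa,k,M)$. The sign statistic is zero for the wrong sign and at least $\lambda/(q\kappa)$ for the right one. For large $K$, Proposition 9(b) separates these values. ∎

Separate permutations are necessary here, since a function of $F_1F_2$ does not determine the pairing.

**Proposition 13 (lower bounds).** There is an absolute $\lambda_0>0$ such that the following hold in model (1) with $\lambda\ge\lambda_0$, for every graph and every estimator.

(a) If $d_1\ge2r$ and $m\ge r^2d_1$, then on some instance with $\kappa\le\sqrt2$ we have $\operatorname{err}\ge c\sqrt{rd_1/m}$ with probability at least $1/7$.

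(b) For $r=2$ and large $\kappa$, achieving $\operatorname{err}<1/2$ with probability $0.9$ on all instances requires $m\ge e^{c\sqrt\kappa}$.

Thus Theorem 11 is minimax optimal, up to its factor $K$, when $d_1\asymp d\ge r^{19}$ and $N\asymp m$. Part (b) shows that the exponent in Theorem 10 must grow with $\kappa$.

## 5 Conclusion

We showed that well-conditioned ReLU encoders of any rank can be recovered in polynomial time, with no initial estimate and no knowledge of the base measure. The same algorithm handles a nonparametric class of decoders, because the equations it solves do not involve the decoder.

The results have limits. They use Gaussian features and the homogeneity of the ReLU, so they do not cover sigmoid or tanh encoders. The exponents are not optimized, and the constant in Theorem 12 comes from a compactness argument and is not explicit. Smooth activations have analogous symmetries, generated by nonlinear vector fields. Finding those efficiently is a natural next problem.

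## 6 Technical Proofs

### 6.1 Preparations for Lemmas 6 and 7

We work in $\mathbb R^{2r}$. The conclusions of both lemmas are preserved under $L^2$ limits of $G$. By homogeneity, $\Theta$ has no atoms in $(0,\infty)$. After halving $\lambda$, we may therefore assume $g'\in C_c^\infty(0,\infty)$, without increasing the Lipschitz constant of $g$.

Fix $i\ne j$. Let $\chi_l=\mathbf 1\{s_l>0,t_l>0\}$ and $X=a\,s_j\partial_{s_i}+b\,t_i\partial_{t_j}$. Then
$$XG=s_jt_i(a\chi_i+b\chi_j)\,g'(\Theta).$$
Gaussian integration by parts gives
$$I_i=\mathbb E[t_i\chi_ig'(\Theta)],\qquad P_{il}=\mathbb E[t_i\chi_it_l^-g'(\Theta)],\qquad \alpha_jJ_{ij}=\mathbb E[F_iF_jg'(\Theta)].$$
This proves $P_{ii}=0$ and $\alpha_jJ_{ij}=\alpha_iJ_{ji}$. Exchanging the towers and the indices $i,j$ exchanges $a$ and $b$. To prove rigidity it is thus enough to treat either $a=1\ge|b|$ or $b=1\ge|a|$.

Let $\Theta_0=\Theta-F_i-F_j$ and $Y=(s_i,t_i,s_j,t_j)$. Given the other preactivations, $Y$ is Gaussian with covariance between $I$ and $\kappa^2I$. Its conditional mean $\mu$ is linear in $\zeta$ and has covariance at most $\kappa^2I$. The conditional density of $Y$ at a point $y$ is therefore at least
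$$c\kappa^{-4}e^{-|\mu|^2-|y|^2}. \tag{4}$$

We use the inequality of Pisier (1986): for locally Lipschitz $h$ and $p\ge1$,
$$\|h-\mathbb Eh\|_p\le C\sqrt p\,\big\||\nabla h|\big\|_p . \tag{5}$$
We have $|\nabla\Theta|\le\kappa^2|\zeta|$ and $\mathbb E\Theta\ge r/(2\pi)$. Taking $p=cr/\kappa^4$ gives $P(\Theta<r/7)\le Ce^{-cr/\kappa^4}$.

To *truncate* $g$, multiply $g'$ by a smooth cutoff that vanishes on $[0,r/8]$, and keep $g$ unchanged on $[r/7,\infty)$. This moves $G$ by at most $Ce^{-cr/\kappa^4}$ in $L^2$. The next lemma shows that the random length of $\zeta$ smooths a truncated link, however steep that link is.

**Lemma 14.** Let $g$ be truncated. Let $H\ge0$ and $W$ be positively homogeneous functions of $\zeta$, of degrees $2$ and $p\in[0,10r]$. For $1\le n\le r$,
$$\big|\mathbb E[Wg^{(n)}(H)]\big|\le(Cn/r)^{n/2}\,\mathbb E|W| .$$

*Proof.* Condition on $\zeta/|\zeta|$, and let $u=|\zeta|^2/2$. Then $H=hu$, and we may assume $h>0$. After weighting by $u^{p/2}$, the density of $u$ is $\varphi(u)=u^\gamma e^{-u}/\Gamma(\gamma+1)$, where $\gamma=r-1+p/2\le6r$. Integrate by parts $n$ times. Since $g(hu)-g(0)$ vanishes unless $1/h\le8u/r$,
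$$\Big|\int g^{(n)}(hu)\varphi(u)\,du\Big|\le2(8/r)^n\int u^n|\varphi^{(n)}(u)|\,du .$$
Now $u^n\varphi^{(n)}(u)$ is the $n$-th derivative of $\tau\mapsto\varphi(u(1+\tau))$ at zero. For complex $\tau$ with $|\tau|=\varrho\le1/2$,
$$\int|\varphi(u(1+\tau))|\,du=\frac{|1+\tau|^\gamma}{(1+\operatorname{Re}\tau)^{\gamma+1}}\le2e^{2\gamma\varrho^2}.$$
Cauchy's formula bounds $\int u^n|\varphi^{(n)}|$ by $2\,n!\,\varrho^{-n}e^{2\gamma\varrho^2}$. Take $\varrho=\frac12\sqrt{n/r}$. ∎

### 6.2 Proof of Lemma 6

Let $L=\log(2r\kappa/\lambda)$.

**Step 1. Every pair of neurons carries signal.** With $\delta_0$ the Dirac mass, define
$$S=\mathbb E[s_j^2t_i\chi_i\,g'(\Theta-F_j)],\qquad S'=\mathbb E[t_i^2s_j^+\delta_0(t_j)\,g'(\Theta-F_j)].$$
We claim that
$$\min(I_i,P_{ij},S,S')\ge e^{-C\kappa^2L}. \tag{6}$$

Let $\bar g(\theta)=\int_0^1g(\theta+u)\,du$ and $Z=\mathbb E\bar g'(\Theta)=\mathbb E[g(\Theta+1)-g(\Theta)]$. We have $0\le\bar g-g\le\bar g'\le2$. By (5) and Cauchy–Schwarz,
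$$\lambda\le2Z+C\kappa^2\mathbb E[\bar g'(\Theta)|\zeta|]\le C\kappa^2\sqrt{rZ}.$$
Hence $Z\ge e^{-CL}$.

Take $R=C\kappa^2L$. The event $\{|\mu|^2\le R,\ F_i+F_j\le R-1\}$ fails with probability at most $Ce^{-cR/\kappa^2}\le Z/4$. On this event, $[\Theta,\Theta+1]\subset[\Theta_0,\Theta_0+R]$. Therefore
$$\mathbb E\big[\mathbf 1\{|\mu|^2\le R\}\,\big(g(\Theta_0+R)-g(\Theta_0)\big)\big]\ge Z/2 . \tag{7}$$

All four integrands in (6) are nonnegative. Restrict them to
$$|\mu|^2\le R,\quad s_i\in[0,\sqrt R],\quad t_i\in[\sqrt R,2\sqrt R],\quad s_j\in[1,2],\quad t_j\in[-2,-1],$$
with $t_j=0$ instead for $S'$. On this region $F_j=0$, the density (4) is at least $e^{-CR}$, and
$$\int_0^{\sqrt R}t_i\,g'(\Theta_0+s_it_i)\,ds_i\ge g(\Theta_0+R)-g(\Theta_0).$$
Together with (7), this proves (6).

For $J_{ij}$, restrict both $(s_i,t_i)$ and $(s_j,t_j)$ to $[0,\sqrt R]\times[\sqrt R,2\sqrt R]$, and change variables from $(s_i,s_j)$ to $(F_i,F_j)$. This gives
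$$J_{ij}\ge e^{-CR}\,\mathbb E\Big[\mathbf 1\{|\mu|^2\le R\}\int_0^Ru^3g'(\Theta_0+u)\,du\Big].$$
For $\tau\in(0,1)$, the inner integral is at least $\tau^3\big(g(\Theta_0+R)-g(\Theta_0)-\beta\tau\big)$. Take $\tau=Z/(4+4\beta)$ and use (7).

It remains to prove rigidity. Let $C_0$ be a large absolute constant.

**Step 2. The case $r\le C_0\kappa^7L$.** Take $a=1\ge|b|$. We switch off neuron $j$ by a translation. The polynomial $\psi=X^*s_j$ has degree at most three, and $\|\psi\|_2\le C\kappa^2$. Put
$$\Xi(\tau)=\mathbb E[G(\zeta-\tau\tilde w_j)\,\psi(\zeta)].$$
On $\{t_j\le\tau\}$ the translated function equals $g(\Theta-F_j)$, and $\mathbb E[g(\Theta-F_j)\psi]=S$. For $\tau^2=C\kappa^4L$, (6) gives
$$\Xi(\tau)\ge S-C\kappa^2e^{-\tau^2/(4\kappa^2)}\ge S/2 .$$

Moving the translation onto $\psi$ and the Gaussian density yields
$$\Xi(\tau)=\sum_{n\ge0}\frac{(-\tau)^n}{n!}\,\mathbb E\big[G\,(\partial_{t_j}^*)^n\psi\big].$$
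The expansion is valid because (2) bounds the $L^2$ norm of its $n$-th term by $C\kappa^2(2\tau)^n/\sqrt{n!}$. For $q=\lceil C\tau^2\rceil$, the terms with $n\ge q$ sum to at most $C\kappa^22^{-q}\le S/4$.

Since $\partial_{t_j}$ commutes with $X$, the $n$-th expectation equals $\langle XG,(\partial_{t_j}^*)^ns_j\rangle$. By (2), the terms with $n<q$ sum to at most $\kappa e^{C\tau^2}\|XG\|_{(q)}$. Hence $\|XG\|_{(q)}\ge e^{-C\kappa^4L}$. Finally,
$$n_q\le\big(e(1+2r/q)\big)^{q+8}\le(C\kappa^3)^{C\kappa^4L}\le e^{C\kappa^5L}.$$

**Step 3. The case $r>C_0\kappa^7L$.** Degree of order $L$ is now too expensive, so we isolate the jump of $XG$ across $t_j=0$. Take $b=1\ge|a|$ and truncate $g$. The truncated link keeps at least half of the signal, so (6) applies to it. Consider
$$\mathcal Q=\prod_{l=1}^n\Big(1-\frac{t_j\partial_{t_j}}{l}\Big)=\sum_{l=0}^n\frac{(-t_j)^l}{l!}\,\partial_{t_j}^l .$$
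The two expressions are equal because they agree on every power of $t_j$.

As a function of $t_j$, $XG$ is smooth on each half-line. The operator $t_j\partial_{t_j}$ produces no Dirac term from a jump at zero. Taylor's formula therefore gives
$$\mathcal QXG=s_jt_i(a\chi_i+\chi_j)\Big[g'(\Theta-F_j)-\frac{(-F_j)^{n+1}}{n!}\int_0^1\theta^ng^{(n+2)}\big(\Theta-(1-\theta)F_j\big)\,d\theta\Big].$$

Pair this with $p=\partial_{t_j}^*t_i=t_i\tilde\xi_j$. The first term depends on $t_j$ only through $\chi_j$, so it contributes exactly $S'$. To the second term apply Lemma 14, using $\|F_j^{n+1}\|_2\le(2\kappa^2)^{n+1}(n+1)!$.

Next, apply the factors of $\mathcal Q^*$ to $p$ in order of increasing $l$. The $l$-th factor acts on a polynomial of degree at most $2l$, so by (2) it multiplies the norm by at most $1+2(2l+2)\kappa/l\le9\kappa$. Also $\|p\|_2\le\kappa$. For $n+2\le r$ we obtain, with an absolute $C_1\ge1$,
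$$\kappa(9\kappa)^n\,\|XG\|_{(2n+2)}\ \ge\ S'-\kappa\Big(\frac{C_1\kappa^4(n+2)}{r}\Big)^{(n+2)/2}. \tag{8}$$

By (6), $S'\ge2\kappa e^{-L'}$ for some $L'=C\kappa^2L\ge3$. Set
$$\Omega=\frac{r}{2C_1\kappa^4L'},\qquad n=\Big\lceil\frac{2L'}{\log\Omega}\Big\rceil,\qquad q=2n+2 .$$
For large $C_0$ we have $\Omega\ge e^2$, and hence $n+2\le2L'\le r$. The last term of (8) is then at most $\kappa\Omega^{-n/2}\le\kappa e^{-L'}$. It follows that $\|XG\|_{(q)}\ge e^{-C\kappa^3L}$, with $C$ independent of $C_0$. Undoing the truncation costs at most $C\kappa q\,e^{-cC_0\kappa^3L}$, which is less than half of this bound.

Finally, $r/n\le C\kappa^4\Omega^2$ and $\Omega^n\le re^{2L'}$. Therefore
$$n_q\le(Cr/n)^{2n+10}\le(Cr)^{10}(C\kappa^4\Omega^2)^{2n}\le e^{C\kappa^3L}.\qquad∎$$

### 6.3 Proof of Lemma 7

Here $K$ denotes quantities of the form $(2\kappa/\lambda)^{C\kappa^2}$. The main terms will be at least $1/(K\sqrt r)$, so errors of size $K/r$ are negligible under the hypothesis on $r$. In particular we may truncate $g$.

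Let $W$ be homogeneous of degree at most four. Interpolating between $\Theta_0$ and $\Theta$ and applying Lemma 14 gives
$$\big|\mathbb E\big[W\,(g'(\Theta)-g'(\Theta_0))\big]\big|\le\frac Cr\,\mathbb E\big[|W|(F_i+F_j)\big]. \tag{9}$$

**Step 1. Rigidity.** By (5),
$$\mathbb E[g'(\Theta)|\zeta|]\ge c\lambda/\kappa^2 . \tag{10}$$
Lemma 14 gives $\mathbb E[g'(\Theta)|\zeta|^2]\le C\sqrt r$. Cauchy–Schwarz and (9) then yield $\mathbb Eg'(\Theta_0)\ge b_0/\sqrt r$, where $b_0=c\lambda^2/\kappa^4$.

Consider the probability measure whose density is proportional to $g'(\Theta_0)$. By Lemma 14, the mean of $|\mu|^{2p}$ under it is at most $(C/b_0)(C\kappa^2p)^p$. Taking $p=\lceil\log(e/b_0)\rceil$ bounds the mean of $|\mu|^2$ by $C\kappa^2\log(e/b_0)$. Jensen's inequality gives
$$\mathbb E\big[g'(\Theta_0)e^{-|\mu|^2}\big]\ge1/(K\sqrt r).$$

By (4), the law of $Y$ weighted by $g'(\Theta_0)$ has density at least $e^{-|y|^2}/(K\sqrt r)$. Together with (9), this bounds $I_i$, $P_{ij}$ and $\mathbb E[\chi_ig'(\Theta)]$ below by $1/(K\sqrt r)$. For $b=1\ge|a|$, apply (9) and then integrate by parts in $t_j$:
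$$\langle XG,t_i\tilde\xi_j\rangle\ge\mathbb E[t_i^2s_j^+\delta_0(t_j)g'(\Theta_0)]-K/r\ge1/(K\sqrt r).$$
This is rigidity with $q=2$.

**Step 2. The subspace.** Let $\sum_lc_l^2=1$, and put
$$w=\sum_lc_lw_l,\qquad \tilde w=\sum_lc_l\frac{|v_l|}{|u_l|}\tilde w_l,\qquad W=\partial_w\Theta,\qquad \tilde W=\partial_{\tilde w}\Theta .$$
Then $|w|\le1$ and $|\tilde w|\le\kappa$. The functions $W$ and $\tilde W$ have the same mean $\bar W=\sum_lc_l|v_l|/\sqrt{8\pi}$, and $|\bar W|\le\kappa\sqrt r$.

Both have variance at most $\kappa^4$. To see this, expand the $l$-th summand in Hermite polynomials of $(s_l/|u_l|,t_l/|v_l|)$. Different bidegrees are orthogonal. In each nonzero bidegree, the Gram matrix is an entrywise product of correlation matrices of norm at most $\kappa^2$. By Schur's inequality that product also has norm at most $\kappa^2$. The variances of the summands add up to at most $\kappa^2$.

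Apply Lemma 14 to the homogeneous function $W-\bar W|\zeta|/\mathbb E|\zeta|$, whose $L^1$ norm is at most $C\kappa^2$. With (10), this gives
$$|\langle\partial_wG,1\rangle|=|\mathbb E[Wg'(\Theta)]|\ge\big(c\lambda|\bar W|/\kappa^2-C\kappa^2\big)/\sqrt r .$$
If $|\bar W|\ge C\kappa^4/\lambda$, the right side is at least $1/\sqrt r$. Otherwise $\mathbb E|W\tilde W|\le K$, and Step 1 and Lemma 14 give
$$\langle\partial_wG,\tilde w^Tz\rangle=\sum_lc_l^2\frac{|v_l|}{|u_l|}\mathbb E[\chi_lg'(\Theta)]+\mathbb E[W\tilde Wg''(\Theta)]\ge\frac1{K\sqrt r}-\frac Kr .$$
In both cases $\|\partial_wG\|_{(1)}\ge|w|/(K\sqrt r)$. ∎

### 6.4 Proof of Lemma 8

On $\{s_i<0\}\cup\{t_i<0\}$, the function $G$ is locally independent of $s_i$ and $t_i$. In particular $s_i^-\partial_{t_i}G=0$. We prove the two lower bounds together, by treating two cases:

- **Case 1:** $i\ne j$, $w=w_i$, and $\mathcal A=s_j\partial_{s_i}+b\,t_i\partial_{t_j}$ with $|b|\le1$.
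- **Case 2:** $w=\tilde w_j$, and $\mathcal A$ is multiplication by $s_i^+$.

Let $\mathcal S$ be the span of the weights and dual vectors with indices $i,j$. Its dimension is at most eight. Call $\phi\in L^2(\mathcal S)$ *admissible* if the distribution $h=\partial_w\phi$ satisfies the following. In Case 1, $h=0$ on $\{s_i<0\}$. In Case 2, $\partial_{t_i}h=0$ on $\{s_i<0\}$ and $\partial_{s_i}h=0$ on $\{t_i<0\}$.

**Step 1. If $\phi$ is admissible and $\mathcal Ah=0$, then $h=0$.**

In Case 1, $h$ is invariant under the flow of $\mathcal A$, which sends $s_i$ to $s_i+\tau s_j$ and fixes $s_j$. Every point with $s_j\ne0$ is carried into $\{s_i<0\}$ for some $\tau$. So $h$ vanishes on $\{s_j\ne0\}$.

In Case 2, $h$ vanishes on $\{s_i>0\}$. Admissibility extends this first to $\{t_i<0\}$ and then to $\{s_i<0\}$.

In both cases $\partial_w\phi$ vanishes off a hyperplane parallel to $w$. So $\phi$ is constant on almost every line parallel to $w$, and $h=0$.

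**Step 2. There is $q_0=q_0(\kappa,k,M)$ such that every admissible $\phi$ satisfies**
$$\|h\|_{(k)}^2\le q_0\|\mathcal Ah\|_{(q_0)}^2+\|\phi\|_2^2/(2M^2).$$

Otherwise there are counterexamples for $q_0\to\infty$, normalized so that $\|h\|_{(k)}=1$. They satisfy $\|\phi\|_2^2\le2M^2$ and $\|\mathcal Ah\|^2_{(q_0)}\le1/q_0$. Along a subsequence, $\dim\mathcal S$ is constant, the weights, dual vectors and $b$ converge, and $\phi$ converges weakly. The duality relations and admissibility pass to the limit.

The limit satisfies $\|h\|_{(k)}=1$ and $\langle\mathcal Ah,p\rangle=0$ for every polynomial $p$. Functions in $C_c^\infty$ have rapidly decaying Hermite coefficients, so by (2) this identity extends to them. Thus $\mathcal Ah=0$, which contradicts Step 1.

**Step 3. Extension to all $2r$ variables.** Expand $G-\mathbb E_wG=\sum_\nu\phi_\nu h_\nu$, where the $h_\nu$ are Hermite polynomials on $\mathcal S^\perp$. Each $\phi_\nu$ is admissible. The operators $\partial_w$ and $\mathcal A$ act only on $\mathcal S$. Summing Step 2 over $|\nu|\le k$ gives
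$$\|\partial_wG\|_{(k)}^2\le q_0\|\mathcal A\partial_wG\|_{(q_0+k)}^2+\|G-\mathbb E_wG\|_2^2/(2M^2).$$
By Assumption 3, $\|\mathcal A\partial_wG\|_{(q_0+k)}\ge\lambda/\sqrt{2q_0}$. In Case 1, $\mathcal A$ commutes with $\partial_w$, so (2) bounds this norm by $\sqrt{q_0+k+1}\,\|\mathcal AG\|_{(q_0+k+1)}$. Take $q=2(q_0+k+1)$. Exchanging the towers covers $|b|>|a|$ in Definition 4. ∎

### 6.5 Proof of Proposition 9

We choose the constants so that each of the at most ten probabilistic events below fails with probability at most $0.01$.

**Step 1. Subspaces.** Since $|\omega|\le1$, each empirical Hermite coefficient has variance at most $C/N$. By (2) and Markov's inequality, $\|\hat{\mathsf T}-\mathsf T\|\le C_{k_0}\sqrt{d^{k_0+1}/N}$.

If $k_0=1$, every bilinear form of a summand in unit vectors has sub-exponential norm at most $C$. Bernstein's inequality over nets of the two spheres then gives the bound $C\sqrt{d/N}$.

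The map $\mathsf T$ has rank $r$ and row space $\operatorname{span}U$. By Wedin's bound, the sine of the largest principal angle is at most $2\|\hat{\mathsf T}-\mathsf T\|/\sigma\le\delta$.

**Step 2. The map $\mathsf M$.** Let $\hat Q$ be the block-diagonal orthonormal basis returned by Step 1 of the algorithm. By polar decomposition, choose the block-diagonal orthonormal basis $Q$ of the true subspace so that $\hat Q^TQ$ is positive semidefinite. Its eigenvalues $\theta_l$ lie in $[1-\delta^2,1]$, and $\|\hat Q-Q\|\le\sqrt2\,\delta$.

Let $\zeta=Q^T(x,z)$ and $\hat\zeta=\hat Q^T(x,z)$. By Mehler's formula, $\mathbb E[\omega\mid\hat\zeta]=(\mathcal RG)(\hat\zeta)$. In the Hermite basis adapted to the eigenvectors of $\hat Q^TQ$, the operator $\mathcal R$ multiplies $h_\nu$ by $\prod_l\theta_l^{\nu_l}\in[1-|\nu|\delta^2,1]$. The empirical Hermite expansion $\hat G$ therefore satisfies
$$\|\hat G-G\|_{(\ell+2)}\le C\sqrt{n_q/N}+(\ell+2)\delta^2 .$$
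By (2) and the singular value decompositions of $A$ and $B$,
$$\|X_{A,B}h\|_{(\ell)}\le C\ell\sqrt r\,\|(A,B)\|_F\,\|h\|_{(\ell+2)}.$$
Hence $\|\hat{\mathsf M}-\mathsf M\|\le\eta$.

**Step 3. Eigenvectors.** Let $\Pi$ be the projection used by the algorithm. The random pair satisfies $\|(A,B)\|_F\le Cr$, so $\|X_{A,B}G\|_{(\ell)}\le C\kappa^2r\eta$. By Lemma 5(a), the off-diagonal parts of $(a_{ij})$ and $(b_{ij})$ have norm at most $\varepsilon_0=C\ell^3\kappa^5r^2\eta/\rho$.

Next we separate the diagonal entries. Since $a_{ij}=u_i^TAw_j$, the functional $a_{ii}-a_{jj}$ has norm at most $2\kappa$. The field $D_i$ corresponds to the pair $E=(w_iu_i^T,-\tilde w_iv_i^T)$. This pair lies in $\ker\mathsf M$ and has norm at most $\sqrt2\kappa$, so $\|(I-\Pi)E\|_F\le\sqrt2/(10\kappa)$. The functional equals one at $E$, and is thus at least $0.7$ at $\Pi E$.

It follows that $a_{ii}-a_{jj}$ is a Gaussian variable with standard deviation at least $1/(3\kappa)$. The same holds for $b_{ii}-b_{jj}$. A union bound makes all these gaps at least $\Delta=c/(\kappa r^2)$.

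If $\varepsilon_0>\Delta/4$, claim (a) is trivial. Otherwise, by the Bauer–Fike theorem and continuity, exactly one eigenvalue lies within $\varepsilon_0$ of each $a_{ii}$, and it is real. In the basis $(u_l)$, its unit eigenvector has a component of norm at most $2\varepsilon_0/\Delta$ off the $i$-th axis. Returning to Euclidean coordinates costs a factor $C\kappa$. Replacing $Q$ by $\hat Q$ adds $\sqrt2\,\delta$. This proves (a).

**Step 4. The final statistics.** The normalized weight matrices have smallest singular value at least $1/\kappa$. Their dual vectors are therefore estimated within $C\kappa^2\sqrt r\,\epsilon'$. The test functions for $I_i,P_{ij},J_{ij}$ have $L^2$ norm at most $C\kappa$ and $L^2$ error at most $C\kappa^2\sqrt r\,\epsilon'$. Apply Chebyshev's inequality to the $O(r^2)$ statistics, taken with all choices of signs and, for $J_{ij}$, with the true pairing. All errors are at most
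$$C\kappa^2\big(\sqrt r\,\epsilon'+rN^{-1/2}\big). \tag{11}$$

For general decoders the test functions are $\psi=s_i^\pm\partial_{t_j}^*p$, with $\deg p\le q$ and $\|p\|_2\le1$. By Gaussian hypercontractivity, the same two $L^2$ bounds hold with $C_q$ in place of $C$, and $\||\nabla\psi|\|_2\le C_q\kappa$. The eigenvalues of $\mathcal R$ give $\|\psi(\hat\zeta)-\psi(\zeta)\|_2\le\sqrt2\,\delta\,\||\nabla\psi|\|_2$. There are at most $C_qr^{q+2}$ coefficients to estimate, so Markov's inequality completes the proof of (b). ∎

### 6.6 Proof of Proposition 13

(a) Let $d'=d_1-r$ and $\varepsilon^2=rd'/(2m)\le1/(2r)$. Fix $V$ with orthonormal columns. Let $u_i=(e_i,\varepsilon\varsigma_i/\sqrt{d'})$, where the $\varsigma_i\in\{\pm1\}^{d'}$ are independent and uniform. Then $\kappa\le\sqrt2$. Take $f=\mathcal N(0,1/r)$, so that $y\sim\mathcal N(\Theta/r,1/r)$.

We first check the signal. Let $\Delta=(\Theta-\Theta')/\sqrt r$ for two disjoint edges. Then $\mathbb E\Delta^2\ge2|\mathbb E\nabla\Theta|^2/r\ge c$, and $\mathbb E\Delta^4\le C$ by (5). The Paley–Zygmund inequality gives
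$$c\le\mathbb E[\Delta\operatorname{erf}(\Delta/2)]=\mathbb E[\omega\Delta]=\frac{2}{\sqrt r}\,\mathbb E[G(\Theta-\mathbb E\Theta)]\le C\sqrt{\mathbb E|G|}.$$
Since $\mathbb EG=0$, this gives $\lambda\ge\lambda_0$.

Flipping one sign changes the law of all the data by Kullback–Leibler divergence at most $m\varepsilon^2/(rd')=1/2$. By Pinsker's inequality, any estimate of that sign is wrong with probability at least $1/4$. So, with probability at least $1/7$, at least one eighth of all signs are wrong.

On the other hand, suppose $\operatorname{err}<\varepsilon/4$. Then the largest of the first $r$ coordinates of each estimated direction identifies its index. Each wrong sign among the last $d'$ coordinates adds at least $\varepsilon^2/(2d')$ to the squared error. Fewer than one eighth of the signs can therefore be wrong. Hence $\operatorname{err}\ge\varepsilon/4$ with probability at least $1/7$.

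(b) For large $T$, take
$$u_1=v_1=T^4e_1,\qquad u_2=2e_2-2T^2e_1,\qquad v_2=\pm e_2 .$$
Let $y$ be Bernoulli with log-odds $\Theta-T^8$. Both instances follow (1) and satisfy Assumption 1 with $\kappa=T^4+2$. As $T\to\infty$, $y$ converges in probability to $\mathbf 1\{x_1^+z_1^+>1\}$, so the signal stays above an absolute constant.

Outside an event of probability $8e^{-T^2/8}$, the coordinates $x_1,x_2,z_1,z_2$ are at most $T/2$ in absolute value. If $s_2\le0$, the two instances have the same $\Theta$. If $s_2>0$, then $x_1<1/(2T)$, so $\Theta\le T^8/2$ and $P(y=1)\le e^{-T^8/2}$ in both instances. The two laws of the data are thus within $Cm\,e^{-T^2/8}$ in total variation. No estimate has $\operatorname{err}<1/2$ for both instances, so $m\ge ce^{T^2/8}$. ∎

## References

- P. Awasthi, A. Tang and A. Vijayaraghavan (2021). Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.
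- S. Chen, A. Klivans and R. Meka (2020). Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512.
- I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- S. Goel and R. Panigrahy (2019). Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231.
- A. K. Han (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* 35.
- M. Janzamin, H. Sedghi and A. Anandkumar (2015). Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
- N. Kayal (2012). Affine projections of polynomials. *STOC*.
- A. Moskalev, A. Sepliarskaia, I. Sosnovik and A. Smeulders (2022). LieGG: studying learned Lie group generators. arXiv:2210.04345.
- E. Mossel, R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171.
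- S. Na, Y. Luo, Z. Yang, Z. Wang and M. Kolar (2020). Semiparametric nonlinear bipartite graph representation learning with provable guarantees. arXiv:2003.01013.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.
- Z. Wang, E. Nichani and J. D. Lee (2023). Learning hierarchical polynomials with three-layer neural networks. arXiv:2311.13774.
- Z. Zheng (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
- K. Zhong, Z. Song, P. Jain and I. S. Dhillon (2018). Nonlinear inductive matrix completion based on one-layer neural networks. arXiv:1805.10477.
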